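\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{On Perfect Coalitional Equilibrium with Unobserved Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Perfect Coalitional Equilibrium in discounted repetitions of a finite game when mixed strategies are not observed. At every discount factor, each nonnegative weighted sum of payoffs is at least the level that every player with positive weight could defend by herself. The feasible payoffs that obey these bounds always form a nonempty set, which can be strictly smaller than the individually rational set. If this set has nonempty interior, and monitoring is perfect or public with full rank, it is exactly the limit set of equilibrium payoffs. The limit is the same if coalitions can correlate their actions and commit for any fixed number of periods. Conservative Stable Standards of Behavior need not obey the bounds, so their equivalence with Perfect Coalitional Equilibrium fails once coalitions can randomize.
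\end{abstract}

\section{Overview}

\citet{G89} proposed a repeated game in which any coalition may deviate for one period and a position records only the actions that were played. \citet{ALb} showed that the maximal nondiscriminating Conservative Stable Standard of Behavior (CSSB) of this game consists of the paths of Perfect Coalitional Equilibria (PCE). For patient players, both concepts are therefore described by the following result.

\begin{theorem}[{\citealp[Theorem 1]{ALa}}]\label{t:AL}
Suppose no player's utility is a positive affine transformation of another's. Then every feasible payoff strictly above the individual pure minmax payoffs is a PCE payoff for all discount factors close to one.
\end{theorem}

On this account, coalitions typically add nothing to individual deviations. A plan defeats a coalition by making one member a scapegoat. However, the account requires deviations to be deterministic, or mixtures to be observed. If mixtures are unobserved, as in the standard repeated game, a coalition can leave it to chance which member is seen to deviate. We ask what can be sustained in that case.

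Let $u$ be the payoff function of a finite game, $V$ its set of feasible payoffs, and $\cC$ the family of coalitions that can form. This family contains the singletons and is closed under taking nonempty subsets; the leading case is that of all coalitions. For nonzero weights $\mu\in\R^n_+$ with support $S(\mu)$, define
\begin{equation}\label{e:m}
m_k(\mu)=\min_{\alpha^{-k}}\max_{z^k}\ \mu\cdot u(z^k,\alpha^{-k}),\qquad m(\mu)=\min_{k\in S(\mu)}m_k(\mu).
\end{equation}
Here $z^k$ ranges over player $k$'s actions and $\alpha^{-k}$ over independent mixed actions of the others. Thus $m_k(\mu)$ is the weighted welfare that $k$ could defend alone if it were her objective. Let
\[
M=\{\mu\in\R^n_+\setminus\{0\}:S(\mu)\in\cC\},\qquad
Q=\{v\in V:\mu\cdot v\ge m(\mu)\text{ for all }\mu\in M\}.
\]

We use two notions of stability, defined formally in Section~\ref{s:model}. In a \emph{mixed PCE}, no coalition can make all its members strictly better off by changing their independent mixed actions for one period. A \emph{$T$-robust plan} meets a stronger test: no coalition can obtain even a weak Pareto improvement from a correlated, contingent agreement lasting $T$ periods. Our main result is that $Q$ bounds the payoffs of the first notion and that its interior is attained by the second.

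\begin{theorem}\label{t:main}
Consider a finite stage game with public monitoring and discount factor $\delta\in(0,1)$.
\begin{enumerate}[(a)]
\item For every $\delta$, every mixed PCE payoff lies in $Q$.
\item Suppose monitoring is perfect or, more generally, has full rank. For every compact $K\subseteq\inte Q$ there is $\theta>0$ such that, whenever $T(1-\delta)\le\theta$, every $v\in K$ is the payoff of a $T$-robust plan. Hence, if $\inte Q\neq\varnothing$, the mixed PCE payoffs converge to $Q$ in the Hausdorff metric as $\delta\to1$, and so do the $T$-robust payoffs for each fixed $T$.
\item Suppose monitoring is perfect, all coalitions can form, and $\inte V\ne\varnothing$. If $v\in V$ satisfies $\mu\cdot v>m(\mu)$ for all $\mu\in M$, then $v$ is a mixed PCE payoff for all $\delta$ close to one.
\end{enumerate}
\end{theorem}

If only singletons can form, $Q$ is the feasible and individually rational set of \citet{FM86}. Each larger coalition contributes the inequalities whose weights have that coalition as their support.

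To see the force of these inequalities, consider the prisoner's dilemma
\[
\begin{array}{c|cc}
 &\text{Cooperate}&\text{Defect}\\\hline
\text{Cooperate}&3,3&0,5\\
\text{Defect}&5,0&1,1
\end{array}
\]
with all coalitions allowed. Suppose the lowest total continuation payoff of a mixed PCE is below $5$, and go to a history at which it is nearly attained. Either player can raise the total by cooperating: today's total becomes at least $5$, and tomorrow's can hardly fall. To deter player 1, the plan must pass this entire gain to player 2, who then gains more than player 1 loses. The same holds with the roles reversed. But then both gain if each switches to cooperation with a small probability, in a suitable ratio. So the total is at least $5$ at every discount factor.

In this game $m(1,0)=m(0,1)=1$ and $m(1,1)=5$. Letting the opponent defect shows that $m(\mu)\le\max\{\mu_1+\mu_2,\,5\min_i\mu_i\}$, so the other inequalities are redundant and
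\[
Q=\{v\in V:\ v_1\ge1,\ v_2\ge1,\ v_1+v_2\ge5\}.
\]

The inequalities defining $Q$ resemble those defining a core, and cores are often empty. Our second result is that these inequalities are always consistent.

\begin{theorem}\label{t:exist}
\begin{enumerate}[(a)]
\item In every finite game, $Q$ contains a Pareto efficient point of $V$.
\item Suppose all coalitions can form, and let $\varepsilon>0$. Enlarge the stage game by giving each player $i$, alongside her action, a costless option to lower the payoff of player $i+1$ (modulo $n$) by $\varepsilon$. Under perfect monitoring, every point of the original game's set $Q$ is a mixed PCE payoff of the enlarged game for all $\delta$ close to one.
\end{enumerate}
\end{theorem}

Our third result is that conservative players do not profit from randomization in this way. Section~\ref{s:cssb} adds lotteries to Greenberg's coalitional situation.

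\begin{theorem}\label{t:cssb}
Let $v\in\inte V$ give every player strictly more than her pure minmax payoff. For all $\delta$ close to one, the coalitional repeated game situation with lotteries has a nondiscriminating CSSB containing a path with payoff $v$.
\end{theorem}

In the prisoner's dilemma, $(2,2)$ is thus a CSSB payoff for patient players but is never a mixed PCE payoff. The equivalence in \citet{ALb} therefore does not extend to random deviations. Under conservatism, each member fears her own worst continuation after every outcome of the lottery. An equilibrium must choose one continuation for each outcome.

Finally, Theorem~\ref{t:eff} in Section~\ref{s:eff} gives the corresponding bound and converse for pure plans in the general effectivity model of \citet{ALa}, which includes matching and voting. That result does not require $V$ to have full dimension.

The closest earlier result is the finding of \citet{ALa} that secret side payments align a coalition's interests and restrict PCE payoffs. We have no side payments, and the resulting power is of a different kind: in \eqref{e:m} the objective is collective but only one member's action is optimized. \citet{A59} and \citet{R80} study coalitions that commit forever. \citet{B20} show that strong Nash equilibria involving mixing are nongeneric in static games. This is the main obstacle to Theorem~\ref{t:main}(b), because reaching $m(\mu)$ can require mixing. We design continuation payoffs that produce exactly such nongeneric games. We then assemble them by self-generation \citep{APS90}, in the half-space form of \citet{FL94} and \citet{FLM94}.

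The results have three limits. As in PCE, a deviating coalition's agreement binds its members while it lasts. Full rank is stronger than the pairwise conditions of \citet{FLM94}, and we do not claim it is necessary. When $Q$ has empty interior, Theorem~\ref{t:main} gives only the bound.

Sections~\ref{s:model} and~\ref{s:lot} give the definitions. Section~\ref{s:proof} derives the theorems from three intermediate results, which are proved in Section~\ref{s:inter}.

\section{Repeated Game with Mixed Strategies}\label{s:model}

The players are $N=\{1,\dots,n\}$, with $n\ge2$. The set of action profiles $Z=\times_iZ^i$ is finite, payoffs are $u:Z\to\R^n$, and $V=\conv u(Z)$. A \emph{mixed profile} is an element of $\times_i\Delta(Z^i)$. Functions on $Z$ are extended to distributions by taking expectations. We write $e_i$ for the $i$th unit vector and $|\cdot|$ for the Euclidean norm.

After each period the players observe a public signal $y$ from a finite set $Y$, drawn from $\pi(\cdot|z)$. Monitoring is \emph{perfect} if $y=z$, in which case public histories are Greenberg's positions. It has \emph{full rank} if the vectors $\pi(\cdot|z)$, $z\in Z$, are linearly independent. This covers perfect monitoring. It also covers the case in which each player's action generates its own conditionally independent signal through a matrix of full row rank.

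A \emph{plan} $f$ assigns a mixed profile $f(h)$ to every public history $h$. Let $U(h)\in V$ be its expected discounted average payoff from $h$ onward. The payoff of the plan is the value of $U$ at the empty history. The vector of gains from playing $z$ at $h$ and then following $f$ is
\[
D(h,z)=(1-\delta)u(z)+\delta\sum_{y}\pi(y|z)\,U(h,y)-U(h).
\]
Note that $D(h,f(h))=0$.

\begin{definition}
A plan $f$ is a \emph{mixed PCE} if there are no $h$, $C\in\cC$ and $\beta^C\in\times_{i\in C}\Delta(Z^i)$ such that $D_i\big(h,(\beta^C,f^{-C}(h))\big)>0$ for all $i\in C$.
\end{definition}

In a \emph{$T$-period agreement} at $h$, coalition $C$ acts for $T\ge1$ periods as one player with action set $Z^C$. It may randomize over $Z^C$ and condition on the signals and on its own past actions. It then returns to $f$, and the outsiders follow $f$ throughout. If $h_0=h,h_1,\dots$ and $z_0,z_1,\dots$ are the resulting histories and profiles, a telescoping sum shows that the vector of gains is
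\begin{equation}\label{e:tele}
\E\sum_{t=0}^{T-1}\delta^tD(h_t,z_t).
\end{equation}

\begin{definition}
A plan is \emph{$T$-robust} if at no history does a coalition $C\in\cC$ have a $T$-period agreement whose gain is nonnegative for all members and positive for some member.
\end{definition}

Every $T$-robust plan is a mixed PCE. By the one-shot deviation principle, every mixed PCE is a perfect public equilibrium.

\section{Coalitional Situations with Lotteries}\label{s:lot}

\subsection{Conservative Stability}\label{s:cssb}

In Greenberg's situation monitoring is perfect and all coalitions can form. Let $X=Z^\infty$ be the set of paths, with the product topology. Let $U(x)$ be the discounted average payoff of $x\in X$, and write $x^{\tau}=(x_\tau,x_{\tau+1},\dots)$. A nondiscriminating standard of behavior assigns the same set $\Lambda\subseteq X$ to every position.

We let a coalition choose a lottery over its deviations. A path $x$ is \emph{conservatively dominated} relative to a nonempty $\Lambda$ if there are a coalition $C$, a period $\tau$ and a lottery $p\in\Delta(Z^C)$ such that
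\[
\sum_{\zeta\in Z^C}p(\zeta)\Big[(1-\delta)u_i(\zeta,x_\tau^{-C})+\delta U_i(\xi(\zeta))\Big]>U_i(x^\tau)
\]
for every $i\in C$ and every assignment of continuations $\xi:Z^C\to\Lambda$. The set $\Lambda$ is a \emph{nondiscriminating CSSB} if it is exactly the set of paths that are not dominated relative to it. For degenerate $p$ this is Greenberg's definition.

For $\ell\in\R^n$, let $\Sigma(\ell)$ be the set of paths $x$ such that, for all $C$, $\tau$ and $p$, some $i\in C$ satisfies
\begin{equation}\label{e:sigma}
U_i(x^\tau)\ge(1-\delta)u_i(p,x_\tau^{-C})+\delta\ell_i .
\end{equation}
This set is compact and shrinks as $\ell$ increases. A nonempty compact $\Lambda$ is a nondiscriminating CSSB if and only if $\Lambda=\Sigma(\ell)$ for $\ell_i=\min_{x\in\Lambda}U_i(x)$.

\subsection{General Effectivity}\label{s:eff}

Following \citet{ALa}, let $A$ be a compact set of alternatives, let $u:A\to\R^n$ be continuous, and let $V=\conv u(A)$. Any coalition $C$ can replace $a$ by an alternative in $E_C(a)$. We assume $a\in E_C(a)\subseteq E_{C'}(a)$ for $C\subseteq C'$, and set $E_\varnothing(a)=\{a\}$. A history records each period's alternative and the coalition, if any, that blocked. A plan $f$ assigns an alternative to each history.

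A \emph{lottery block} at $h$ is a finitely supported distribution over pairs $(C,a')$ with $C\ne\varnothing$ and $a'\in E_C(f(h))$. Only the pair that is drawn enters the history. The block is profitable if every player who belongs to some coalition in its support has a strictly positive expected gain. A plan is a \emph{lottery-proof PCE} if no lottery block is profitable at any history. Allowing only degenerate lotteries gives PCE.

Let $L$ be the linear space parallel to the affine hull $\aff V$, and assume $L\ne\{0\}$. For $d\in L$, let $P(d)=\{i:d_i>0\}$ be the players who benefit from the change $d$. For $\mu\in L\setminus\{0\}$, define
\[
m^\circ(\mu)=\min_{d\in L:\ \mu\cdot d>0}\ \inf_{a\in A}\ \sup_{a'\in E_{P(d)}(a)}\mu\cdot u(a'),
\]
and let $Q^\circ=\{v\in V:\mu\cdot v\ge m^\circ(\mu)\text{ for all }\mu\in L\setminus\{0\}\}$.

\begin{theorem}\label{t:eff}
For every $\delta$, every lottery-proof PCE payoff lies in $Q^\circ$. Conversely, let $K$ be a compact subset of the interior of $Q^\circ$ relative to $\aff V$. For all $\delta$ close to one, every $v\in K$ is a lottery-proof PCE payoff.
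\end{theorem}

If $L=\R^n$ and $\mu\ge0$, the minimal sets $P(d)$ are the singletons in $S(\mu)$, which explains the form of \eqref{e:m}. In lower dimension larger groups matter, even when no two utilities are equivalent. For example, if $u_3=u_1+u_2$, any change that benefits player 3 also benefits player 1 or 2. Player 3 then receives at least the smaller of the payoffs that $\{1,3\}$ and $\{2,3\}$ can defend for her.

\section{Proof of Theorems \ref{t:main}--\ref{t:eff}}\label{s:proof}

\subsection{Intermediate Results}

The first result combines several deviations into a lottery that benefits everyone who takes part.

\begin{proposition}\label{p:pool}
Let $H\subseteq\R^n$ be nonempty and convex, and let $\cP$ be a family of nonempty subsets of $N$. Suppose that for each $d\in H$ there is $P\in\cP$ with $d_i>0$ for all $i\in P$. Then, given any vectors $g^P\in H$ for $P\in\cP$, there is $p\in\Delta(\cP)$ such that $\sum_Pp_Pg^P_i>0$ for every $i\in\bigcup\{P:p_P>0\}$.
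\end{proposition}

The second result divides changes in weighted welfare among the players so that no coalition can improve. For $\mu\in\R^n\setminus\{0\}$, let $c(\mu)=m(\mu)$ if $\mu\in M$ and $c(\mu)=\min_z\mu\cdot u(z)$ otherwise. Every $v\in Q$ satisfies $\mu\cdot v\ge c(\mu)$ for all $\mu\neq0$.

\begin{proposition}\label{p:scheme}
For each $\mu\neq0$ there are a mixed profile $\alpha$, a function $g:Z\to\R^n$, and strictly positive weights $(\omega^C_i)_{i\in C}$ for each $C\in\cC$, such that
\begin{enumerate}[(i)]
\item $g(\alpha)=0$;
\item $\mu\cdot g(z)=\mu\cdot u(z)-c(\mu)$ for all $z\in Z$;
\item $\sum_{i\in C}\omega_i^C\,g_i(z^C,\alpha^{-C})\le0$ for all $C\in\cC$ and $z^C\in Z^C$.
\end{enumerate}
If $\mu\notin M$, then $\alpha$ can be taken to be pure.
\end{proposition}

The third result is a version of the smooth-set argument of \citet{FLM94}.

\begin{proposition}\label{p:geom}
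Let $F$ be a translate of a nonzero subspace $L\subseteq\R^n$. Let $K\subseteq F$ be nonempty and compact, and let $W$ be its closed $\rho$-neighborhood in $F$, where $\rho>0$. Suppose that for each unit vector $\mu\in L$ we are given a nonempty bounded set $R_\mu\subseteq F$ with
\[
\sup_{r\in R_\mu}\mu\cdot r<\min_{w\in W}\mu\cdot w.
\]
Then there are $\bar\kappa>0$ and a map $w\mapsto\mu(w)$ with finitely many values such that $w+\kappa(w-r)\in W$ for all $w\in W$, $r\in R_{\mu(w)}$ and $\kappa\in(0,\bar\kappa]$.
\end{proposition}

All the plans we construct carry a state $w\in\R^n$. In each period the plan uses a function $g$ that vanishes at the prescribed play. It also uses a function $r$ of the public outcome with $\E[r|z]=u(z)-g(z)$. The state moves to
\begin{equation}\label{e:update}
w'=\frac{w-(1-\delta)r}{\delta}=w+\frac{1-\delta}{\delta}(w-r).
\end{equation}
It follows that $(1-\delta)u(z)+\delta\E[w'|z]=w+(1-\delta)g(z)$. If the states are bounded, iterating this identity along prescribed play shows that, at a history $h$ with state $w$,
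\begin{equation}\label{e:gain}
U(h)=w\quad\text{and}\quad D(h,z)=(1-\delta)g(z).
\end{equation}
The same holds in the effectivity model, with alternatives in place of action profiles.

\subsection{Using the Intermediate Results to Prove Theorem \ref{t:main}}

\paragraph{Part (a).} Let $f$ be a mixed PCE, let $\mu\in M$, and let $\ell=\inf_h\mu\cdot U(h)$. Suppose $\ell<m(\mu)$. Choose a history $h$ with
\[
\mu\cdot U(h)<(1-\delta)m(\mu)+\delta\ell,
\]
and let $\alpha=f(h)$. By \eqref{e:m}, each $k\in S(\mu)$ has an action $z^k$ with $\mu\cdot u(z^k,\alpha^{-k})\ge m(\mu)$. The gain vector $g^k=D(h,(z^k,\alpha^{-k}))$ satisfies
\[
\mu\cdot g^k\ge(1-\delta)m(\mu)+\delta\ell-\mu\cdot U(h)>0.
\]
Every vector in $H=\{d:\mu\cdot d>0\}$ has a positive coordinate in $S(\mu)$. Apply Proposition~\ref{p:pool} to the singletons of $S(\mu)$. It yields $p\in\Delta(S(\mu))$ such that $\sum_kp_kg^k$ is strictly positive on $C=\{k:p_k>0\}$. Since $C\subseteq S(\mu)$, we have $C\in\cC$.

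Let each $k\in C$ independently play $\beta^k=(1-\varepsilon p_k)\alpha^k+\varepsilon p_kz^k$. By multilinearity and $D(h,\alpha)=0$,
\[
D\big(h,(\beta^C,\alpha^{-C})\big)=\varepsilon\sum_kp_kg^k+O(\varepsilon^2).
\]
For small $\varepsilon>0$ every member of $C$ strictly gains, a contradiction. Hence $U(h)\in Q$ at every history.

\paragraph{Part (b).} Choose $\rho>0$ so that the closed $2\rho$-neighborhood of $K$ lies in $Q$, and let $W$ be the closed $\rho$-neighborhood. Then $\mu\cdot w\ge c(\mu)+\rho$ for all $w\in W$ and all unit vectors $\mu$.

By full rank, every real function of $z$ is the conditional expectation of some function of $y$. Hence there is $r_0:Y\to\R^n$ with $\E[r_0|z]=u(z)$. For each unit $\mu$, take $\alpha_\mu$ and $g_\mu$ from Proposition~\ref{p:scheme}. By (ii), $u-g_\mu-c(\mu)\mu$ takes values in $\mu^\perp$. Applying full rank to its coordinates in a basis of $\mu^\perp$ gives $r_\mu:Y\to\R^n$ with
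\[
\E[r_\mu|z]=u(z)-g_\mu(z)\ \text{ for all }z,\qquad \mu\cdot r_\mu(y)=c(\mu)\ \text{ for all }y.
\]
Let $B=\max_y|r_0(y)|$. Then $|u(z)|\le B$, so $|c(\mu)|\le B$. Fix an integer $J\ge2$ with $4B/J<\rho$, and let
\[
R_\mu=\{\lambda r'+(1-\lambda)r'':\ 0\le\lambda\le2/J,\ r'\in\conv r_0(Y),\ r''\in\conv r_\mu(Y)\}.
\]
On $R_\mu$ we have $\mu\cdot r\le c(\mu)+4B/J<c(\mu)+\rho$. Proposition~\ref{p:geom} thus provides $\bar\kappa$ and $\mu(\cdot)$, neither of which depends on $\delta$ or $T$. Since $\delta^{JT}\ge1-JT(1-\delta)$, there is $\theta>0$ such that $T(1-\delta)\le\theta$ implies
\[
\kappa:=\delta^{-JT}-1\le\min\{\bar\kappa,1\}.
\]

\emph{The plan.} Start in state $v\in K$ and divide time into rounds of $JT$ periods. A round that starts in state $w\in W$ fixes $\mu=\mu(w)$ and prescribes $\alpha_\mu$ throughout. Its first $T$ periods are \emph{neutral} and use $(g,r)=(0,r_0)$. Its remaining periods are \emph{active} and use $(g,r)=(g_\mu,r_\mu)$. The state follows \eqref{e:update}.

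The round ends in state $w+\kappa(w-\bar r)$, where $\bar r$ is the discounted average of the realized values of $r$ in the round. The neutral periods have weight
\[
\frac{1-\delta^T}{1-\delta^{JT}}\le\frac{1}{J\delta^{JT}}\le\frac2J
\]
in this average. So $\bar r\in R_\mu$ for every sequence of signals, and the next round also starts in $W$. Only finitely many functions $r$ are used, so the states within rounds are bounded as well. Thus \eqref{e:gain} holds, and the plan has payoff $v$.

\emph{Robustness.} Consider a $T$-period agreement of $C\in\cC$ at $h$. Let $\mu$ be the vector fixed for the round in which it begins, and $\omega^C$ the corresponding weights. The agreement ends before any active period of the next round. So in each of its periods either $D(h_t,\cdot)=0$, or $D(h_t,\cdot)=(1-\delta)g_\mu$ and the outsiders play $\alpha_\mu^{-C}$. Given the past, the outsiders' actions are independent of the coalition's. By (iii), the $\omega^C$-weighted sum of the members' gains \eqref{e:tele} is nonpositive. The weights are strictly positive, so if one member gains then another loses. The plan is $T$-robust.

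The convergence statement follows from this and part (a), because a compact convex set with nonempty interior is the closure of its interior.

\paragraph{Part (c).} Each $m_k$ is continuous, and $S(\mu')\supseteq S(\mu)$ for nonnegative $\mu'$ near $\mu$. So $m$ is upper semicontinuous on the simplex $\Delta(N)$, and there is $\eta>0$ with $\mu\cdot v\ge m(\mu)+\eta$ on $\Delta(N)$. Since $m(\mu)\ge\min_{v'\in V}\mu\cdot v'$, the minimax theorem gives $v'\in V$ with $v'_i\le v_i-\eta$ for all $i$. Perturbing it, we may take $v'\in\inte V$ with $v'_i<v_i$ for all $i$.

For small $t>0$, the point $w=v+t(v'-v)$ lies in $\inte V$ and satisfies $\mu\cdot w\ge m(\mu)+\eta/2$ on $\Delta(N)$. Thus $w\in\inte Q$, and $\gamma=\min_i(v_i-w_i)>0$. By part (b), $w$ is a mixed PCE payoff for $\delta$ close to one.

For $\delta$ close to one there is also a pure path with payoff $v$ whose continuation payoffs all lie within $\gamma/2$ of $v$ (\citealp[Lemma 2]{FM91}; \citealp[Lemma 3.7.2]{MS06}). Follow this path, and at the first departure switch to the equilibrium with payoff $w$. On the path, $D(h,z)=0$ at the prescribed profile. For $\delta$ close to one, $D(h,z)$ is negative in every coordinate at every other profile. So no mixture is profitable, and the plan is a mixed PCE. \qed

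\subsection{Proof of Theorem \ref{t:exist}}

\paragraph{Part (a).} Suppose $Q$ is empty. By compactness, finitely many of its inequalities, with weights $\mu^1,\dots,\mu^J\in M\cap\Delta(N)$, have no common solution in $V$. By the minimax theorem there is a probability vector $t$ such that
\begin{equation}\label{e:sep}
\sum_jt_jm(\mu^j)>\max_{v\in V}\nu\cdot v,\qquad\text{where }\nu=\sum_jt_j\mu^j .
\end{equation}
Keeping $\nu$ fixed, replace $t$ by an extreme point of the polytope $\{t\ge0:\sum_jt_j\mu^j=\nu\}$ that maximizes the left side. Discard the indices with $t_j=0$. The remaining vectors $\mu^j$ are linearly independent, so the matrix with these columns has a nonsingular square submatrix using every column. A nonzero term in its determinant gives \emph{distinct} players $k_j\in S(\mu^j)$.

Consider the stage game in which player $k_j$ has payoff $\mu^j\cdot u$ and any other player has payoff zero. Let $\alpha$ be a Nash equilibrium of this game. For each $j$,
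\[
\mu^j\cdot u(\alpha)=\max_{z^{k_j}}\mu^j\cdot u(z^{k_j},\alpha^{-k_j})\ge m_{k_j}(\mu^j)\ge m(\mu^j).
\]
Summing with weights $t_j$ contradicts \eqref{e:sep}. So $Q\ne\varnothing$. Any point of $V$ that dominates a point of $Q$ is in $Q$. Hence a maximizer of $\sum_iv_i$ over $Q$ is Pareto efficient in $V$.

\paragraph{Part (b).} The enlarged game has feasible set $V-[0,\varepsilon]^n$, which contains $V$ and has nonempty interior. If all opponents of $k$ use their options, every player other than $k+1$ loses $\varepsilon$, and this includes $k$. So $m_k(\mu)$ falls by at least $\varepsilon\mu_k$, and $m(\mu)$ falls strictly for every $\mu\in M$. Each $v\in Q$ therefore meets the hypothesis of Theorem~\ref{t:main}(c) in the enlarged game. \qed

\subsection{Proof of Theorem \ref{t:cssb}}

Let $W\subseteq\inte V$ be a closed ball with center $v$ and radius $\rho$, all of whose points are strictly above the pure minmax payoffs. For a unit vector $\mu\notin\{e_1,\dots,e_n\}$, apply Proposition~\ref{p:scheme} with $\cC$ equal to the singletons to get a pure profile $z_\mu$ and a function $g_\mu$. For $\mu=e_k$, let $z_\mu$ be a pure minmax profile against $k$ at which $k$ best responds, and let $g_\mu(z)=(u_k(z)-u_k(z_\mu))e_k$.

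In both cases $g_\mu(z_\mu)=0$, and no unilateral deviation makes the deviator's coordinate of $g_\mu$ positive. The sets $R_\mu=(u-g_\mu)(Z)$ satisfy the hypothesis of Proposition~\ref{p:geom}. In state $w$, prescribe $z_{\mu(w)}$ and apply \eqref{e:update} with $r=u-g_{\mu(w)}$. For $\delta$ close to one the state stays in $W$. By \eqref{e:gain}, each $w\in W$ is then the payoff of a pure subgame perfect equilibrium whose continuation payoffs all lie in $W$.

Let $x$ be the path of such an equilibrium, and let $\ell_i^0=v_i-\rho$. We claim that $x\in\Sigma(\ell^0)$. For a singleton $C$, \eqref{e:sigma} follows from subgame perfection, since player $i$'s continuation payoffs are at least $\ell^0_i$. Now let $|C|\ge2$. A point of $W$ has at most one coordinate $i$ below $v_i-\rho/\sqrt2$. So some $i\in C$ has $U_i(x^\tau)\ge\ell_i^0+\rho(1-1/\sqrt2)$. This implies \eqref{e:sigma} for all $p$ once $\delta$ exceeds a threshold that does not depend on $x$ or $\tau$. The claim follows.

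On the box $\times_i[\min_zu_i(z),\ell_i^0]$, define $\Phi_i(\ell)=\min\{U_i(x):x\in\Sigma(\ell)\}$. The set $\Sigma(\ell)$ is compact and contains $\Sigma(\ell^0)$, which contains paths with payoffs $v$ and $v-\rho e_i$ for each $i$. So $\Phi$ is well defined, is monotone, and maps the box into itself. By Tarski's theorem it has a fixed point $\ell^*$. Then $\Sigma(\ell^*)$ is a nondiscriminating CSSB containing a path with payoff $v$. \qed

\subsection{Proof of Theorem \ref{t:eff}}

Let $f$ be a lottery-proof PCE, let $\mu\in L\setminus\{0\}$, and let $\ell=\inf_h\mu\cdot U(h)$. Suppose $\ell<m'<m^\circ(\mu)$ for some $m'$. Choose $h$ with $\mu\cdot U(h)<(1-\delta)m'+\delta\ell$, and let $a=f(h)$. Since $\mu\cdot U(h)\ge(1-\delta)\mu\cdot u(a)+\delta\ell$, we have $\mu\cdot u(a)<m'$.

Let $H=\{d\in L:\mu\cdot d>0\}$ and $\cP=\{P(d):d\in H\}$. By the definition of $m^\circ$, each $P\in\cP$ has some $a^P\in E_P(a)$ with $\mu\cdot u(a^P)>m'$. In particular $a^P\neq a$, so $P\ne\varnothing$. The gain vector $g^P$ of the block $(P,a^P)$ lies in $L$, and
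\[
\mu\cdot g^P>(1-\delta)m'+\delta\ell-\mu\cdot U(h)>0.
\]
Proposition~\ref{p:pool} now gives a profitable lottery block, a contradiction. This proves the bound.

For the converse, choose $\rho>0$ so that the closed $2\rho$-neighborhood of $K$ in $\aff V$ lies in $Q^\circ$, and let $W$ be the closed $\rho$-neighborhood. For a unit vector $\mu\in L$, put $c_\mu=m^\circ(\mu)+\rho/2$, so that $c_\mu<\min_{w\in W}\mu\cdot w$. Choose $d_\mu\in L$ and $a_\mu\in A$ such that $\mu\cdot d_\mu=1$ and $\mu\cdot u\le c_\mu$ on $E_{P(d_\mu)}(a_\mu)$. Define
\[
g_\mu(a)=\max\{\mu\cdot u(a)-c_\mu,\,0\}\,d_\mu .
\]
Then $g_\mu(a_\mu)=0$. The set $R_\mu=(u-g_\mu)(A)$ is bounded, lies in $\aff V$, and satisfies $\mu\cdot r\le c_\mu$. So Proposition~\ref{p:geom} applies. In state $w$, prescribe $a_{\mu(w)}$ and apply \eqref{e:update} with $r=u-g_{\mu(w)}$. For $\delta$ close to one the state stays in $W$, so \eqref{e:gain} holds.

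With $\mu=\mu(w)$, the expected gain from any lottery block is $td_\mu$ for some $t\ge0$. If the block is profitable, then $t>0$ and every coalition in its support is contained in $P(d_\mu)$. But then every alternative in its support lies in $E_{P(d_\mu)}(a_\mu)$, where $g_\mu$ vanishes. This gives $t=0$, a contradiction. \qed

\section{Proof of Intermediate Results}\label{s:inter}

\subsection{Proof of Proposition \ref{p:pool}}

We use the partition-of-unity argument of \citet{Br68}. Let $\psi_P(d)=\max\{0,\min_{i\in P}d_i\}$. These functions are continuous, and their sum is positive on $H$. Put $p_P(d)=\psi_P(d)/\sum_{P'}\psi_{P'}(d)$. The map $d\mapsto\sum_Pp_P(d)g^P$ sends $\conv\{g^P:P\in\cP\}\subseteq H$ continuously into itself. By Brouwer's theorem it has a fixed point $d$. If $p_P(d)>0$, then $d_i>0$ for all $i\in P$. So $p=p(d)$ is as required. \qed

\medskip
The case of singletons and a half-space, used in Theorem~\ref{t:main}(a), also follows from the known fact that the transpose of a semimonotone matrix is semimonotone \citep[Section 3.9]{CPS92}.

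\subsection{Proof of Proposition \ref{p:scheme}}

We need the following lemma, due to \citet{vSK97}. We include a proof for completeness.

\begin{lemma}\label{l:team}
Suppose $\varphi:Z\to\R$ satisfies $\min_{\alpha^{-k}}\max_{z^k}\varphi(z^k,\alpha^{-k})=0$. Then there is a mixed profile $\alpha$ such that $\varphi(\alpha)=0$, $\varphi(z^k,\alpha^{-k})\le0$ for all $z^k$, and $\varphi(z^j,\alpha^{-j})\ge0$ for all $j\ne k$ and all $z^j$.
\end{lemma}

\begin{proof}
Let $\alpha^{-k}$ attain the minimum, and let $Z^k_*=\{z^k:\varphi(z^k,\alpha^{-k})=0\}$. Consider the zero-sum game in which the maximizer picks $z^k\in Z^k_*$, the minimizer picks a pair $(j,z^j)$ with $j\ne k$, and the payoff is $\varphi(z^k,z^j,\alpha^{-\{k,j\}})$.

Suppose its value is negative, and let $p$ be optimal for the minimizer. For $j\ne k$, let $\alpha^j_\varepsilon=\alpha^j+\varepsilon\sum_{z^j}p(j,z^j)(z^j-\alpha^j)$, identifying actions with point masses. For $z^k\in Z^k_*$ and small $\varepsilon>0$,
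\[
\varphi(z^k,\alpha_\varepsilon^{-k})=\varepsilon\sum_{j,z^j}p(j,z^j)\,\varphi(z^k,z^j,\alpha^{-\{k,j\}})+O(\varepsilon^2)<0 .
\]
For $z^k\notin Z^k_*$, we have $\varphi(z^k,\alpha_\varepsilon^{-k})<0$ by continuity. This contradicts the minimality of $\alpha^{-k}$. So the value is nonnegative, and an optimal strategy $\alpha^k\in\Delta(Z^k_*)$ of the maximizer completes the profile.
\end{proof}

Now fix $\mu\neq0$ and let $\varphi=\mu\cdot u-c(\mu)$. If $\mu\notin M$, let $\alpha=z_*$ be a pure profile that minimizes $\mu\cdot u$. Then $\varphi\ge0$ and $\varphi(z_*)=0$. There are three cases.

\paragraph{Case 1: $\mu_k<0$ for some $k$.} Let $g=\varphi\,e_k/\mu_k$. Properties (i) and (ii) are immediate. Since $g\le0$, (iii) holds for any positive weights.

\paragraph{Case 2: $\mu\ge0$ and $S=S(\mu)\notin\cC$.} Arrange the members of $S$ in one cycle. For $z\in Z$, let $b(z)$ be the successor of the lowest-numbered member of $S$ whose action differs from $z_*$. If there is no such member, let $b(z)$ be any member of $S$. For $b\in S$, define $d^b$ by $d^b_i=-1$ for $i\ne b$ and $\mu\cdot d^b=1$. Let $g(z)=\varphi(z)d^{b(z)}$. Then (i) and (ii) hold.

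Fix $C\in\cC$. If $C\not\subseteq S$, choose $i^*\in C\setminus S$. Otherwise $C$ is a proper subset of $S$, and we choose $i^*\in C$ whose predecessor in the cycle is outside $C$. In both cases $b(z)\ne i^*$ for every $z=(z^C,z_*^{-C})$ other than $z_*$. So at all profiles $(z^C,z_*^{-C})$ we have $g_{i^*}=-\varphi$, and $g_i\le B\varphi$ for all $i$, where $B=\max_bd^b_b>0$. Thus (iii) holds with weight $nB$ on $i^*$ and weight $1$ on the other members.

\paragraph{Case 3: $\mu\in M$.} Choose $k\in S(\mu)$ with $m_k(\mu)=m(\mu)$, and take $\alpha$ from Lemma~\ref{l:team}. We split $\varphi$ into its interaction terms relative to $\alpha$, as in \citet{H48}, and divide each term among the players separately. For $I\subseteq N$, let
\[
\varphi_I(z)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\varphi(z^{I'},\alpha^{-I'}).
\]
The function $\varphi_I$ depends only on $z^I$, and $\varphi=\sum_I\varphi_I$ by M\"obius inversion. For $i\in I$, averaging $\varphi_I$ over $z^i$ according to $\alpha^i$ gives zero, because the terms with and without $i$ cancel in pairs. By Lemma~\ref{l:team},
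\[
\varphi_\varnothing=0,\qquad\varphi_{\{k\}}\le0,\qquad\varphi_{\{j\}}\ge0\quad(j\ne k).
\]
Let $q_k=1$ and $q_j=(1+\mu_j)/\mu_k>0$ for $j\ne k$. Define a vector $d^I$ for each nonempty $I$ as follows.
\begin{itemize}
\item Let $d^{\{k\}}=e_k/\mu_k$, and let $d^{\{j\}}=q_je_k-e_j$ for $j\ne k$.
\item If $|I|\ge2$ and $k\in I$, choose $j\in I\setminus\{k\}$ and let $d^I=d^{\{j\}}$.
\item If $|I|\ge2$ and $k\notin I$, choose $i<j$ in $I$ and let $d^I=\big(j\,d^{\{i\}}-i\,d^{\{j\}}\big)/(j-i)$. Here the players' labels serve as distinct positive numbers.
\end{itemize}
Each $d^I$ vanishes outside $I\cup\{k\}$ and satisfies $\mu\cdot d^I=1$. Moreover,
\begin{equation}\label{e:orth}
q\cdot d^I=0\ \text{ if }I\ne\{k\},\qquad\quad\sum_{l\in I}l\,d^I_l=0\ \text{ if }|I|\ge2\text{ and }k\notin I.
\end{equation}
Let $g=\sum_{I\ne\varnothing}\varphi_Id^I$. Then $\mu\cdot g=\varphi$, which is (ii). Averaging over the players outside any $C\subseteq N$ gives
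\[
g(z^C,\alpha^{-C})=\sum_{\varnothing\ne I\subseteq C}\varphi_I(z)\,d^I .
\]
Taking $C=\varnothing$ yields (i). If $k\in C$, every $d^I$ in this sum vanishes outside $C$. With $\omega_i^C=q_i$, \eqref{e:orth} gives
\[
\sum_{i\in C}\omega^C_i\,g_i(z^C,\alpha^{-C})=\varphi_{\{k\}}(z)/\mu_k\le0.
\]
If $k\notin C$, take $\omega^C_i=i$. Then \eqref{e:orth} gives
\[
\sum_{i\in C}\omega^C_i\,g_i(z^C,\alpha^{-C})=-\sum_{j\in C}j\,\varphi_{\{j\}}(z)\le0.
\]
This proves (iii). \qed

\subsection{Proof of Proposition \ref{p:geom}}

Since $W$ and $R_\mu$ are bounded, each unit $\mu\in L$ has an open neighborhood $O_\mu$ in the unit sphere of $L$ and a number $\eta_\mu>0$ such that
\[
\mu'\cdot(w-r)\ge\eta_\mu\quad\text{for all }\mu'\in O_\mu,\ w\in W,\ r\in R_\mu .
\]
Take a finite subcover of the sphere. Over this subcover, let $\eta$ be the smallest $\eta_\mu$ and let $B$ bound $|w-r|$. Set $\bar\kappa=\min\{\rho/B,\ 2\rho\eta/B^2\}$.

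Write $w\in W$ as $w=w_0-t\mu'$, with $w_0\in K$, $t\in[0,\rho]$ and $\mu'\in L$ a unit vector. Choose $\mu(w)$ from the subcover with $\mu'\in O_{\mu(w)}$. For $r\in R_{\mu(w)}$ and $\kappa\in(0,\bar\kappa]$,
\[
|w+\kappa(w-r)-w_0|^2\le t^2-2t\kappa\eta+\kappa^2B^2 .
\]
The right side is convex in $t$, and it is at most $\rho^2$ at both $t=0$ and $t=\rho$. Hence $w+\kappa(w-r)\in W$. \qed

\end{document}
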